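# Local Interaction Rank Replaces Dimension: Near-Optimal Depth of Polyhedron Attention under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A model on $p$ features has about $p^k$ candidate interactions of order $k$. The Polyhedron Attention Module (PAM) of Zhu et al. tries to avoid this explosion by letting each region of the input space use its own interactions. However, its approximation bound is still exponential in $p$. We prove that, under standard Gaussian inputs, the size needed depends on how many directions interact locally, and not on $p$. Let $f$ be $R$-Lipschitz, with a Hessian of mean Frobenius norm at most $B$ and mean nuclear norm at most $\sqrt s\,B$. The interacting directions may vary from point to point, and every ReLU network has $s=1$. We show that $f$ is within $\varepsilon$ in $L^1$ of a PAM of depth $(1+B/\varepsilon)\log(2+s)$, up to a factor $O(\log^3(2+(B+R)/\varepsilon))$. When $R\ge B$ and $B/\varepsilon$ is large, this is optimal in the worst case up to such a factor. The main tool is an inequality that transfers sparsity of the gradient, in any finite dictionary, to interactions of all orders. It also shows that every polyhedron with $N$ facets is approximated to fixed Gaussian error by one hidden layer of $N^{O((\log\log N)^2)}$ ReLUs. These are existence results, with no restriction on the size of the weights.

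## 1 Introduction

The effect of one feature on a prediction often depends on other features, and the features involved change from one instance to the next. Take $f(\mathbf x)=\max_i|x_i|$. Across a typical boundary between two of its linear pieces, only two features interact. Over the whole input space, all $\binom p2$ pairs do. The following definition measures interactions locally.

**Definition 1 (interaction strength and rank)** *Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$. For a Lipschitz function $f$ whose distributional Hessian is a locally finite measure, put*
$$I_F(f)=\int\varphi\,d\|\nabla^2f\|_F,\qquad I_*(f)=\int\varphi\,d\|\nabla^2f\|_*,$$
*where $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. For $B,R>0$ and $s\ge1$, the class $\mathcal F_p(B,s,R)$ consists of the $R$-Lipschitz functions with $I_F(f)\le B$ and $I_*(f)\le\sqrt s\,B$.*

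For smooth $f$, these integrals are the Gaussian means of the two norms of the Hessian. If the Hessian has rank at most $s$ everywhere, then $I_*\le\sqrt s\,I_F$, however its range moves. We therefore call $s$ the *local interaction rank*. Unweighted versions of these integrals were proposed as complexity measures in [6].

Familiar ways to avoid the combinatorial explosion assume structure shared by the whole input space. Examples are a factorized coefficient matrix [2], a hierarchy of active terms [3], and a low-dimensional subspace [5]. Barron's theorem [4] assumes a bounded Fourier norm, which already expresses the target as a mixture of ridge functions. Zhu, Dou, Wang, Lu and Bi [1] proposed PAM so that interactions could adapt to the region. They proved that PAM reproduces a ReLU network with probability tending to one, using one tree level per hidden neuron. They also proved a Sobolev approximation bound that is exponential in $p$. Neither result says whether locally simple interactions lead to a small model.

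The closest dimension-free results we know concern convex functions. De, Nadimpalli, O'Donnell and Servedio [7] approximated the supremum of a Gaussian process, within $\varepsilon$ times its mean, by a maximum of $2^{2^{O(1/\varepsilon)}}$ affine functions. Nadimpalli [8] reduced this number to $\exp(O(\varepsilon^{-2}))$. On the Boolean cube, Mansour [9] and Kelman, Kindler, Lifshitz, Minzer and Safra [10] proved that DNF formulas and functions of small total influence have sparse Fourier approximations. Their arguments use a fixed orthogonal basis, which the oblique hyperplanes of a PAM do not provide.

All our results are for standard Gaussian inputs.

- We prove that if the gradient of a function is sparse in a finite dictionary of directions, then its low-order interactions are sparse in products from that dictionary. No orthogonality or incoherence is needed (Theorems 2 and 3).
- We determine the worst-case PAM depth for $L^1$ approximation of $\mathcal F_p(B,s,R)$, over all $p$, when $R\ge B$ and $B/\varepsilon$ is large. The bounds match up to a factor $O(\log^3(2+(B+R)/\varepsilon))$ (Theorems 4 and 5).
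- We prove an analogue of Mansour's theorem for arbitrary polyhedra. At fixed error, it lowers the $N^{O(\log N)}$ terms given by polynomial approximation [11] to $N^{O((\log\log N)^2)}$ (Theorem 6).

## 2 Motivation - Reinterpreting the Size of a ReLU-based DNN

We first recall the model of [1]. A PAM of depth $D$ is a complete binary tree with $D$ layers. Each internal node $i$ has an affine function $\ell_i$ and a buffer width $U_i>0$. Write $[z]_U=\max(-U,\min(z,U))$. The root has attention $1$, and the two children of node $i$ have attentions
$$a_i(\mathbf x)\big(U_i+[\ell_i(\mathbf x)]_{U_i}\big)\quad\text{and}\quad a_i(\mathbf x)\big(U_i-[\ell_i(\mathbf x)]_{U_i}\big).$$
The output is $f_{PAM}=\sum_i a_iV_i$, summed over all nodes, where the value functions $V_i$ are affine. Thus the depth is the logarithm of the number of polyhedra, and the output depends on fewer than $2^{D+1}$ linear forms.

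Now let $f$ be a ReLU network of any width and depth. Its Hessian is carried by the walls between its linear pieces. Since $f$ is continuous, the jump of its gradient across a wall is normal to the wall. The Hessian therefore has rank one, and
$$I_F(f)=I_*(f)=\sum_{\text{walls}}|\text{jump of }\nabla f|\cdot(\text{Gaussian area of the wall}).\tag{1}$$
Copying the network into a tree spends one level on each neuron. We will show that a depth of about $I_F(f)/\varepsilon$ suffices for error $\varepsilon$.

Smoothing shows that interactions of order beyond roughly $k=B/\varepsilon$ can be ignored. The difficulty is to count those that remain. Dimension reduction does not settle this. Theorem 5 shows that $e^{ck}$ directions can be necessary, and listing their products of order $k$ gives $e^{\Omega(k^2)}$ terms. To reach $e^{k\,\mathrm{polylog}\,k}$ terms, we must show that almost all of these products can be discarded.

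## 3 The Proposed Expansion into Hyperplane Products

Throughout, $X$ has the standard Gaussian law $\gamma$, and norms of functions are taken under $\gamma$. Tensors carry the Euclidean norm. The letters $c,C$ denote positive absolute constants.

Let $\Pi_n$ be the projection onto Hermite degree $n$. Let $H_n=(-1)^n\nabla^n\varphi/\varphi$ be the Hermite tensor, and put $\hat f_n=\mathbb E[f(X)H_n(X)]$. For smooth $f$ with derivatives of polynomial growth, $\hat f_n=\mathbb E\nabla^nf(X)$ is the tensor of mean interactions of order $n$. We use the standard facts [16]
$$\Pi_nf=\frac{\langle\hat f_n,H_n\rangle}{n!},\qquad \|\langle T,H_n\rangle\|_2\le\sqrt{n!}\,\|T\|.\tag{2}$$

### 3.1 Generating hyperplanes from local slopes

The first step selects a finite set of directions. We will apply it to the gradient of a smoothed target.

**Theorem 1** *Let $\Theta\ge2$ and $\delta>0$. Let $G:\mathbb R^p\to\mathbb R^p$ be smooth with bounded derivatives, and suppose that*
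$$\sup|G|,\qquad \mathbb E\|\nabla G\|_*,\qquad(\mathbb E\|\nabla^2G\|^2)^{1/2}$$
*are all at most $\Theta\delta$. Then there are $N\le\exp(C\Theta^{12})$ vectors $y_i$, each of length at most $\sup|G|$, such that $\mathbb E\min_i|G(X)-y_i|^2\le\delta^2$.*

This step is auxiliary. Estimates of this kind can also be derived from the nuclear-norm rearrangement inequality in [13] and the rate-distortion bound in [14]. Appendix A gives a short direct proof. The exponent $12$ is harmless, because only $\log\log N$ enters the depth.

### 3.2 Passing from slopes to interactions of all orders

Let $\mathcal V$ be a set of $N\ge1$ unit vectors in $\mathbb R^p$. An *atom* of order $n$ is a tensor $v_1\otimes\dots\otimes v_n$ with all $v_i\in\mathcal V$. For a tensor $T$ of order $n$ and a number $K>0$, define
$$\kappa(T;K)=\min_{c}\Big\{\Big\|T-\sum_a c_a\,a\Big\|^2+K^{-2}\|c\|_1^2\Big\},\tag{3}$$
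where $a$ runs over the atoms of order $n$. If $\kappa(T;K)\le\eta^2$, then $T$ is within $\eta$ of a combination of atoms of total weight at most $K\eta$. The function $\kappa$ is convex and $2$-homogeneous in $T$, and nonincreasing in $K$.

**Theorem 2** *Let $f$ and its weak gradient be in $L^2(\gamma)$. For an integer $k\ge1$ and $M\ge1$, put*
$$K=M\,\big(16+8\log N\big)^{\lceil2\log_2k\rceil}.$$
*Then*
$$\sum_{n=1}^k\frac{\kappa(\hat f_n;K^n)}{n!}\le2\,\mathbb E\,\kappa(\nabla f(X);M).\tag{4}$$

The proof (Appendix B) writes $X$ as a normalized sum of about $k^2$ independent Gaussian vectors and repeatedly splits them into two halves. With one half fixed, the function is sparse in the other half, though the atoms used depend on the fixed half. Hypercontractivity removes that dependence. This gives two descriptions of the same tensor, each sparse on one side only. An operator inequality merges them, multiplying their weights while only adding their errors.

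**Remark 1** *Combining a split of the variables with hypercontractivity is an idea from proofs of the Bohnenblust–Hille inequality [12] and from [10]. Those proofs work with coefficients in an orthogonal basis. The merging step, Lemma 1, allows us to use an arbitrary dictionary, where coefficients are not unique.*

## 4 Model Interpretation

Theorem 2 gives a short list of interactions that explains the low-order part of a model. Call $\Pi_n\prod_{i=1}^n\langle v_i,\mathbf x\rangle$, with $v_i\in\mathcal V$, a *centered product* of order $n$. It is a product of $n$ linear forms with its lower-order effects removed.

**Theorem 3** *In the setting of Theorem 2, let $\eta^2=2\,\mathbb E\,\kappa(\nabla f(X);M)$. Then $\Pi_{\le k}f$ is within $3\eta$ in $L^2(\gamma)$ of each of the following:*

1. *a constant plus a linear combination of at most $\lceil kK^{2k}\rceil$ centered products of order at most $k$;*
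2. *a PAM of depth at most $Ck\log(2kK)$;*
3. *a ReLU network with one hidden layer of at most $(2kK)^{Ck}$ neurons.*

To obtain interactions among the original features, take $\mathcal V$ to be the coordinate basis. Centered products are then Hermite monomials. If $\mathbb E\|\nabla f\|_1^2\le S^2$, the choice $M=1+5S/\varepsilon$ explains $\Pi_{\le k}f$ within $\varepsilon$ using
$$(2+S/\varepsilon)^{Ck}\,(2+\log p)^{Ck\log(2k)}$$
monomials, out of about $p^k$ candidates.

## 5 Theoretical Justification - Approximation Theorems

We now combine the two steps. Put
$$A=2+(B+R)/\varepsilon.$$
The proofs are in Appendices D, E and F.

**Theorem 4** *Let $f\in\mathcal F_p(B,s,R)$ and $\varepsilon>0$. There is a PAM with $\mathbb E|f-f_{PAM}|\le\varepsilon$ whose depth is at most*
$$D_0=C\,(1+B/\varepsilon)\,\log^2A\,\log(sA).$$
*The same error is achieved by a ReLU network with one hidden layer of at most $e^{D_0}$ neurons.*

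**Theorem 5** *Let $s\ge1$ and $R\ge B$, and let $B/\varepsilon$ exceed an absolute constant.*

1. *For some $p$ there is a convex piecewise linear $f\in\mathcal F_p(B,1,R)$ with the following property: every measurable function of fewer than $e^{cB/\varepsilon}$ linear forms is at $L^1(\gamma)$ distance more than $\varepsilon$ from $f$.*
2. *For some $p$ there is an $f\in\mathcal F_p(B,s,R)$ such that every PAM with $\mathbb E|f-f_{PAM}|\le\varepsilon$ has depth at least*
$$c\,\frac B\varepsilon\,\log\Big(2+\frac{s\varepsilon^2}{B^2}\Big).$$

Since $\log(sA)\le C\log A\cdot\log(2+s\varepsilon^2/B^2)$, the upper and lower bounds on the depth differ by a factor of at most $C\log^3A$. This factor involves neither $p$ nor $s$. Up to this factor in the exponent, the worst-case number of polyhedra is $(2+s)^{B/\varepsilon}$. The local rank has taken the place of $p$ in the count $p^k$.

**Remark 2** *By (1), Theorem 4 applies to every ReLU network with $s=1$. The resulting depth depends on the network only through $I_F(f)$ and, logarithmically, its Lipschitz constant.*

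**Remark 3** *Let $f(\mathbf x)=\sup_{v\in\mathcal T}\langle v,\mathbf x\rangle$ for a bounded set $\mathcal T$, and let $w=\mathbb Ef$. Convexity and integration by parts give $I_F(f)\le I_*(f)=\mathbb E\langle X,\nabla f\rangle=w$. After subtracting a linear function, $f$ has Lipschitz constant at most $\operatorname{diam}\mathcal T\le\sqrt{2\pi}\,w$. For $0<\varepsilon\le1/2$, Theorem 4 therefore gives $L^1$ error $\varepsilon w$ with $\exp(O(\varepsilon^{-1}\log^3(1/\varepsilon)))$ ReLUs in one hidden layer. This exponent is nearly the square root of the one in [8]. The approximant is of a different kind, a signed sum instead of a maximum.*

The last theorem concerns a single polyhedron. Its facet normals serve as the dictionary.

**Theorem 6** *Let $\Delta\subset\mathbb R^p$ be an intersection of $N\ge16$ half-spaces, and let $0<\varepsilon\le1/2$. Put*
$$D_1=C\varepsilon^{-2}\log N\cdot\log\log N\cdot\log(\varepsilon^{-1}\log N).$$
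*Then $\mathbb 1_\Delta$ is approximated with Gaussian mean squared error at most $\varepsilon$ by a PAM of depth at most $D_1$. The same holds for a ReLU network with one hidden layer of at most $e^{D_1}$ neurons.*

## 6 Conclusions and Future Work

Under Gaussian inputs, a Lipschitz model with bounded interaction strength and bounded local rank has a representation whose size does not depend on the number of features. This holds however the interacting directions vary over the input space, which supports the premise behind adaptive interaction models. The benefit is not specific to PAM, since shallow ReLU networks obey the same upper bound.

Three questions remain open. We do not know whether the factor $\log^3A$ can be removed. Our proofs rely on the Gaussian law. Finally, the PAMs we construct use wide buffers and unrestricted weights, and we do not show that training finds them.

# Appendixes

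We write $P_\rho f(\mathbf x)=\mathbb Ef(\rho\mathbf x+\sqrt{1-\rho^2}Z)$ for standard Gaussian $Z$, so that $P_\rho=\sum_n\rho^n\Pi_n$. Differentiating the kernel and applying Bessel's inequality in $Z$ gives, for $|g|\le1$ and $0<\rho<1$,
$$|\nabla P_\rho g|\le\frac{\rho}{\sqrt{1-\rho^2}},\qquad\|\nabla^2P_\rho g\|_F\le\frac{\sqrt2\,\rho^2}{1-\rho^2}.\tag{5}$$

## A Proof of Theorem 1

Rescale so that $\delta=1$. Put $m=\lceil100\Theta^4\rceil$ and $\beta=10^4\Theta^6m$. Write $X=m^{-1/2}\sum_{j\le m}X_j$ and $Y=\sqrt\beta\,G(X)+Z$, where $X_1,\dots,X_m,Z$ are independent standard Gaussian vectors. Let $X_{-j}$ denote all the $X_i$ except $X_j$.

**Step 1: the mutual information is small.** The chain rule and independence give
$$\mathsf I(X;Y)=\sum_j\mathsf I(X_j;Y,X_{<j})\le\sum_j\mathsf I(X_j;Y\mid X_{-j}).$$
Fix $X_{-j}$ and regard $G(X)$ as a function $g$ of $X_j$. Its covariance matrix is $JJ^\top+\Sigma$, where $J=m^{-1/2}\mathbb E_{X_j}\nabla G$ and $\Sigma$ is the covariance of the part of $g$ of degree at least two. The Hermite expansion gives
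$$\operatorname{tr}\Sigma\le\tfrac12\mathbb E_{X_j}\|\nabla^2g\|^2=\frac1{2m^2}\mathbb E_{X_j}\|\nabla^2G\|^2.$$
The Gaussian law maximizes entropy for a given covariance. So the mutual information of $X_j$ and $Y$, at this value of $X_{-j}$, is at most
$$\tfrac12\log\det(I+\beta JJ^\top+\beta\Sigma)\le\tfrac12\big(\sqrt\beta\,\|J\|_*+\beta\operatorname{tr}\Sigma\big).$$
Here we used the concavity of $\log\det$ and $\log(1+u^2)\le u$ for $u\ge0$. Averaging and summing over $j$ gives
$$\frac{2\,\mathsf I(X;Y)}\beta\le\Theta\sqrt{\frac m\beta}+\frac{\Theta^2}{2m}\le\frac1{50\Theta^2}.\tag{6}$$

**Step 2: $G(X)$ can be recovered from $Y$.** Put $V(Y)=\mathbb E[G(X)\mid Y]$, so that $|V|\le\sup|G|$. By [15], $2\,\mathsf I(X;Y)$ is the integral of the minimum mean squared error over signal-to-noise ratios in $[0,\beta]$. That error is nonincreasing in the ratio. Hence (6) gives $\mathbb E|G(X)-V(Y)|^2\le1/(50\Theta^2)$.

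**Step 3: a random codebook.** Let $\iota(x,y)$ be the logarithm of the density of $(X,Y)$ with respect to the product of its marginals. Then $\mathbb E\iota_+\le\mathsf I(X;Y)+1\le\beta+1$. Put $\lambda=40\Theta^2(\beta+1)$ and
$$\alpha(x)=\Pr\big(|G(x)-V(Y)|^2\le\tfrac12,\ \iota(x,Y)\le\lambda\ \big|\ X=x\big).$$
By Markov's inequality, $\mathbb E(1-\alpha(X))\le\frac1{25\Theta^2}+\frac1{40\Theta^2}$.

Draw $N=\lceil40\Theta^2e^\lambda\rceil$ independent copies $y_i$ of $V(Y)$. For fixed $x$, a change of measure shows that each satisfies $|G(x)-y_i|^2\le\frac12$ with probability at least $e^{-\lambda}\alpha(x)$. By convexity in $\alpha$, the probability that none does is at most
$$(1-e^{-\lambda}\alpha(x))^N\le1-\alpha(x)+e^{-Ne^{-\lambda}}\le1-\alpha(x)+\frac1{40\Theta^2}.$$
Since $|G(x)-y_i|\le2\Theta$ always, the mean of $\min_i|G(X)-y_i|^2$ over $X$ and the codebook is at most $\frac12+4(\frac1{25}+\frac2{40})<1$. Some codebook achieves this bound, and $\log N\le C\Theta^{12}$. $\square$

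## B Proof of Theorem 2

Let $T$ have order $n_1+n_2$, with $n_1,n_2\ge1$. Let $a$ and $b$ run over the atoms of orders $n_1$ and $n_2$. Define the one-sided cost
$$\kappa_1(T;K)=\min_{y}\Big\{\Big\|T-\sum_aa\otimes y_a\Big\|^2+K^{-2}\Big(\sum_a\|y_a\|\Big)^2\Big\},$$
where the $y_a$ are arbitrary tensors of order $n_2$. Define $\kappa_2$ in the same way using $\sum_by_b\otimes b$. The definition of $\kappa_1$ also makes sense when $n_2=0$, and then $\kappa_1=\kappa$. Likewise $\kappa_2=\kappa$ when $n_1=0$.

**Lemma 1** *For $n_1,n_2\ge1$ and $K_1,K_2>0$,*
$$\kappa(T;K_1K_2)\le\kappa_1(T;K_1)+\kappa_2(T;K_2).$$

**Proof:** By Cauchy–Schwarz, $(\sum_a\|y_a\|)^2=\min_\mu\sum_a\|y_a\|^2/\mu_a$, where $\mu$ runs over probability vectors and $0/0=0$. For every linear map $W$,
$$\min_z\big\{\|T-Wz\|^2+\|z\|^2\big\}=\langle T,(I+WW^\top)^{-1}T\rangle.$$
Put $S_\mu=\sum_a\mu_a\,aa^\top$ and substitute $y_a=K_1\sqrt{\mu_a}\,z_a$. This gives the first identity below, and the second is symmetric:
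$$\kappa_1(T;K_1)=\min_\mu\big\langle T,\big((I+K_1^2S_\mu)^{-1}\otimes I\big)T\big\rangle,$$
$$\kappa_2(T;K_2)=\min_\nu\big\langle T,\big(I\otimes(I+K_2^2S_\nu)^{-1}\big)T\big\rangle.$$
Take minimizers $\mu,\nu$. The same computation for the atoms $a\otimes b$, with weights $\mu_a\nu_b$, gives
$$\kappa(T;K_1K_2)\le\big\langle T,(I+K_1^2S_\mu\otimes K_2^2S_\nu)^{-1}T\big\rangle.$$
All three operators are diagonal in a product of eigenbases of $S_\mu$ and $S_\nu$. The lemma now follows from
$$\frac1{1+xy}\le\frac1{1+x}+\frac1{1+y}\qquad(x,y\ge0).\qquad\square$$

Put $q=2+\log N$ and $\Lambda=8q$.

**Lemma 2** *Let $c=(c_a)$ be a family of at most $N^{n_1}$ square-integrable functions on a Gaussian space. For every $n_2\ge0$,*
$$\Big(\sum_a\|\Pi_{n_2}c_a\|_2\Big)^2\le e^{2n_1}q^{n_2}\,\mathbb E\Big(\sum_a|c_a|\Big)^2.$$

**Proof:** Let $r=q/(q-1)\in(1,2]$. Hypercontractivity [16] says that $\|h\|_q\le(q-1)^{n/2}\|h\|_2$ whenever $h=\Pi_nh$. By duality, $\|\Pi_{n_2}c_a\|_2\le q^{n_2/2}\|c_a\|_r$. Hölder's inequality gives
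$$\sum_a\|c_a\|_r\le N^{n_1/q}\Big(\mathbb E\sum_a|c_a|^r\Big)^{1/r}\le e^{n_1}\Big\|\sum_a|c_a|\Big\|_2.\qquad\square$$

Let $\phi$ be a square-integrable function of independent standard Gaussian vectors $(X_j)_{j\in u}$ in $\mathbb R^p$. For $J\subseteq u$, define
$$\phi_J=\mathbb E\Big[\phi\,\bigotimes_{j\in J}X_j\Big],\qquad \mathcal K_u(\phi;K)=\sum_{\varnothing\ne J\subseteq u}\kappa(\phi_J;K^{|J|}).$$
The entries of the tensors $\phi_J$ are the coefficients of $\phi$ along an orthonormal system. Those with $|J|=n$ belong to Hermite degree $n$.

**Lemma 3** *Let $u$ be the disjoint union of $u_1$ and $u_2$, with corresponding groups of variables $\xi_1,\xi_2$. For every $K>0$,*
$$\mathcal K_u(\phi;\Lambda K)\le\mathbb E_{\xi_2}\mathcal K_{u_1}(\phi(\cdot,\xi_2);K)+\mathbb E_{\xi_1}\mathcal K_{u_2}(\phi(\xi_1,\cdot);K).$$

**Proof:** For nonempty $J\subseteq u$, put
$$J_i=J\cap u_i,\qquad n_i=|J_i|,\qquad K_i(J)=K^{n_i}\Lambda^{|J|/2}.$$
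We claim that
$$\kappa\big(\phi_J;(\Lambda K)^{|J|}\big)\le\sum_{i:\,J_i\ne\varnothing}\kappa_i(\phi_J;K_i(J)).\tag{7}$$
If both $J_1$ and $J_2$ are nonempty, this is Lemma 1, because $K_1(J)K_2(J)=(\Lambda K)^{|J|}$. If $J=J_i$, it holds because $\kappa_i=\kappa$ and $K_i(J)\le(\Lambda K)^{|J|}$.

Now fix $J_1\ne\varnothing$, and let $T(\xi_2)=(\phi(\cdot,\xi_2))_{J_1}$. Choose a minimizer in (3) for $\kappa(T(\xi_2);K^{n_1})$ that depends measurably on $\xi_2$, for instance the one of least Euclidean norm. Write
$$T(\xi_2)=\sum_ac_a(\xi_2)\,a+E(\xi_2).$$
Both $c$ and $E$ are square integrable, since $\kappa(T;K^{n_1})\le\|T\|^2$. Taking coefficients in $\xi_2$ gives, for every $J_2\subseteq u_2$,
$$\phi_{J_1\cup J_2}=\sum_aa\otimes(c_a)_{J_2}+E_{J_2}.$$
We use this decomposition in the definition of $\kappa_1$. For the errors, Bessel's inequality gives $\sum_{J_2}\|E_{J_2}\|^2\le\mathbb E\|E\|^2$. For the weights, Minkowski's inequality, Bessel's inequality and Lemma 2 give
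$$\sum_{|J_2|=n_2}\Big(\sum_a\|(c_a)_{J_2}\|\Big)^2\le\Big(\sum_a\|\Pi_{n_2}c_a\|_2\Big)^2\le e^{2n_1}q^{n_2}\,\mathbb E\|c(\xi_2)\|_1^2.$$
Therefore
$$\sum_{J_2\subseteq u_2}\kappa_1\big(\phi_{J_1\cup J_2};K_1(J_1\cup J_2)\big)\le\mathbb E\|E\|^2+K^{-2n_1}\,\mathbb E\|c\|_1^2\cdot\Big(\frac{e^2}\Lambda\Big)^{n_1}\sum_{n_2\ge0}\Big(\frac q\Lambda\Big)^{n_2}.$$
Since $\Lambda=8q\ge16$ and $n_1\ge1$, the factor after the dot is at most $\frac{e^2}{16}\cdot\frac87<1$. The right side is thus at most $\mathbb E\,\kappa(T(\xi_2);K^{n_1})$.

Summing over $J_1$ bounds the total of the terms $i=1$ in (7) by $\mathbb E_{\xi_2}\mathcal K_{u_1}$. The terms $i=2$ are symmetric. $\square$

**Proof of Theorem 2:** Let $L=\lceil2\log_2k\rceil$ and $m=2^L\ge k^2$, so that $K=M\Lambda^L$. Put $X=m^{-1/2}\sum_{j\le m}X_j$ and $\phi=f(X)$. Apply Lemma 3 along a balanced binary splitting of $\{1,\dots,m\}$. After $L$ rounds,
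$$\mathcal K_{\{1,\dots,m\}}(\phi;K)\le\sum_{j=1}^m\mathbb E\,\kappa\big(\mathbb E_{X_j}[\phi X_j];M\big).$$
Gaussian integration by parts gives $\mathbb E_{X_j}[\phi X_j]=m^{-1/2}\mathbb E_{X_j}\nabla f(X)$. By homogeneity and Jensen's inequality, the right side is at most $\mathbb E\,\kappa(\nabla f(X);M)$.

For $|J|=n$ we have $\phi_J=m^{-n/2}\hat f_n$. This follows from integration by parts when $f$ is a polynomial, and from $L^2$ continuity in general. So the left side equals
$$\sum_{n=1}^m\binom mnm^{-n}\,\kappa(\hat f_n;K^n).$$
For $n\le k$,
$$\binom mnm^{-n}\ge\frac1{n!}\Big(1-\frac{n(n-1)}{2m}\Big)\ge\frac1{2\,n!}.$$
This proves (4). $\square$

## C Proof of Theorem 3

If $\eta=0$, then $f$ is constant. Assume $\eta>0$.

We use Maurey's sampling argument (see [4]). Suppose that $h$ is a signed sum or integral, of total weight at most $S$, of functions of $L^2$ norm at most $1$. Then $h$ is within $S/\sqrt Q$ of a linear combination of $Q$ of them. Indeed, the unbiased estimate from $Q$ independent samples has variance at most $S^2/Q$.

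**Part 1.** For an atom $a$ of order $n$, put $\psi_a=\langle a,H_n\rangle/\sqrt{n!}$. This is a multiple of a centered product, and $\|\psi_a\|_2\le1$. Let $c^{(n)}$ be a minimizer for $\kappa(\hat f_n;K^n)$, and put
$$h=\sum_{n=1}^k\sum_a\frac{c^{(n)}_a}{\sqrt{n!}}\,\psi_a.$$
By (2), (4) and Cauchy–Schwarz,
$$\|\Pi_{\le k}f-\mathbb Ef-h\|_2\le\eta,\qquad\sum_{n=1}^k\frac{\|c^{(n)}\|_1}{\sqrt{n!}}\le\sqrt k\,K^k\eta.\tag{8}$$
Sampling $Q=\lceil kK^{2k}\rceil$ terms proves Part 1, with error at most $2\eta$.

**Part 2.** Let $h_n$ be the normalized Hermite polynomial of degree $n$ in one variable. For $a=v_1\otimes\dots\otimes v_n$ and $\sigma\in\{\pm1\}^n$, put $w_\sigma=\sum_i\sigma_iv_i$. Since $H_n$ is symmetric, polarization gives
$$\psi_a(\mathbf x)=\sum_{\sigma:\,w_\sigma\ne0}\frac{\sigma_1\cdots\sigma_n\,|w_\sigma|^n}{2^nn!}\;h_n\Big(\frac{\langle w_\sigma,\mathbf x\rangle}{|w_\sigma|}\Big).\tag{9}$$
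So the approximant of Part 1 has the form $\sum_{j\le2^r}g_j(\langle w_j,\mathbf x\rangle)$, where $r=k+\lceil\log_2Q\rceil$ and each $g_j$ is a polynomial of degree at most $k$.

Build a PAM of depth $r+k+1$ with all buffer widths equal to $U$. Use any fixed hyperplanes in the first $r$ layers. The $j$-th node of layer $r+1$ then has attention $U^r\omega_j$, where $0\le\omega_j\le2^r$ and $\omega_j\to1$ pointwise as $U\to\infty$. At this node and below it, split by $\langle w_j,\mathbf x\rangle$. The attentions along its leftmost path are
$$U^r\omega_j\,\big(U+[\langle w_j,\mathbf x\rangle]_U\big)^i,\qquad i=0,\dots,k.$$
Choosing suitable constant values on these paths, and zero values elsewhere, gives
$$f_{PAM}=\sum_j\omega_j\,g_j\big([\langle w_j,\mathbf x\rangle]_U\big).$$
By dominated convergence, this is within $\eta$ of the approximant of Part 1 for large $U$. The depth is at most $Ck\log(2kK)$.

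**Part 3.** Taylor's formula gives
$$h_n(z)=h_n(0)+h_n'(0)\big(z_+-(-z)_+\big)+\int_0^\infty\big[h_n''(b)(z-b)_++h_n''(-b)(-z-b)_+\big]\,db.$$
For a standard normal $Z$ and $b\ge0$, we have $\|(Z-b)_+\|_2\le e^{-b^2/4}$. Also $h_n'=\sqrt n\,h_{n-1}$, and
$$|h_n(b)|\le|\mathbb E(b+iZ)^n|\le2^n(|b|^n+n^{n/2}).$$
Hence $h_n$ is a constant plus a signed integral of $L^2$-normalized ReLUs, of total weight at most $(2n)^{Cn}$. The coefficients in (9) have total weight at most $n^n/n!\le e^n$. By (8), $h$ is therefore a constant plus a signed integral of normalized ReLU neurons, of total weight at most $(2kK)^{Ck}\eta$. Sampling proves Part 3. $\square$

## D Proof of Theorem 4

**Step 1: smoothing.** For $0<r<1$, let $\pi_r(\mathbf x,\cdot)$ be the density of $\mathcal N(r\mathbf x,(1-r^2)I)$. Then
$$\nabla^2P_rf(\mathbf x)=r^2\int\pi_r(\mathbf x,\mathbf y)\,d\nabla^2f(\mathbf y),\qquad\int\pi_r(\mathbf x,\mathbf y)\,d\gamma(\mathbf x)=\varphi(\mathbf y).$$
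So $P_r$ increases neither $I_F$ nor $I_*$. It also does not increase the Lipschitz constant.

Put $t=\min(\frac14,\frac\varepsilon{12B})$ and
$$\tilde f=2P_{1-t}f-P_{1-2t}f.$$
We claim that $\|f-\tilde f\|_1\le\varepsilon/4$. Let $|g|\le1$, $u=P_rf$ and $w(\rho)=\mathbb E[g\,P_\rho u]$. The Hermite expansion gives
$$\rho^2w''(\rho)=\mathbb E\langle\nabla^2u,\nabla^2P_\rho g\rangle.$$
By (5), $|w''(\rho)|\le\sqrt2B/(1-\rho)$. Hence
$$|w(1)-2w(1-t)+w(1-2t)|\le\int_0^{2t}\min(\tau,2t-\tau)\,\frac{\sqrt2B}\tau\,d\tau\le3Bt\le\frac\varepsilon4.$$
Taking the supremum over $g$ and letting $r\to1$ proves the claim.

**Step 2: bounding the order.** The map $f\mapsto\tilde f$ multiplies degree $n$ by a number of absolute value at most $3e^{-tn}$. The Gaussian Poincaré inequality gives $\|f-\mathbb Ef\|_2\le R$. With $k=\lceil t^{-1}\log(12A)\rceil$, we get
$$\|\tilde f-\Pi_{\le k}\tilde f\|_2\le3Re^{-tk}\le\varepsilon/4.$$
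Note that $1/t\le12A$, that $k\le C(1+B/\varepsilon)\log A$, and that $\log(2k)\le C\log A$.

**Step 3: the dictionary.** The map $G=\nabla\tilde f$ is smooth with bounded derivatives. It satisfies $|G|\le3R$ and $\mathbb E\|\nabla G\|_*\le3\sqrt s\,B$. Moreover,
$$\mathbb E\|\nabla^2G\|^2=\sum_nn(n-1)\|\Pi_nG\|_2^2\le9R^2\max_nn^2e^{-2tn}\le9R^2/t^2.$$
Apply Theorem 1 with $\delta=\varepsilon/100$ and $\Theta=3600\sqrt s\,A^2$. Write each $y_i$ as $|y_i|v_i$ with $v_i$ a unit vector, and let $\mathcal V$ be the set of the $v_i$. With $M=300A$,
$$\mathbb E\,\kappa(G;M)\le\delta^2+(3R/M)^2\le2\delta^2.$$

**Step 4: conclusion.** Apply Theorem 3 to $\tilde f$. Here $\eta\le2\delta$, so $3\eta\le\varepsilon/4$. Together with Steps 1 and 2, the total $L^1$ error is less than $\varepsilon$. Since $\log N\le C\Theta^{12}$,
$$\log(2kK)\le C\log A+C\log(2k)\log\Theta\le C\log A\,\log(sA).$$
Multiplying by $Ck$ gives $D_0$. $\square$

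## E Proof of Theorem 5

**Part 1.** Let $p$ be the largest integer with $64\log(2p)<B/\varepsilon$. Put
$$\tau=\sqrt{2\log(2p)},\qquad\alpha=B/\tau,\qquad f(\mathbf x)=\alpha\max_i|x_i|.$$
The Lipschitz constant of $f$ is $\alpha\le B\le R$. By (1), convexity and integration by parts,
$$I_F(f)=I_*(f)=\mathbb E\langle X,\nabla f\rangle=\mathbb Ef\le\alpha\tau=B.$$

We bound the density of $\max_i|X_i|$. At $z\ge0$ it equals $2p\,\varphi_1(z)(1-u)^{p-1}$, where $\varphi_1$ is the standard normal density and $u=\Pr(|X_1|>z)$. For $z\le\tau$ it is at most $1+\tau$, because $2\varphi_1(z)\le(1+z)u$ and $pu(1-u)^{p-1}\le1$. For $z\ge\tau$ it is at most $2p\,\varphi_1(\tau)<1$. So the density is at most $2\tau$, which implies
$$\mathbb E|f-\mathbb Ef|\ge\alpha/(8\tau).$$

Let $h$ depend only on the orthogonal projection $P_S\mathbf x$ onto a subspace $S$ of dimension $d\le p/(16\tau)^2$. We may assume that $h$ is integrable. Put $f_S=\mathbb E[f\mid P_SX]$. By symmetry, $\mathbb E[\nabla f\,\nabla f^\top]=(\alpha^2/p)I$. The Poincaré inequality therefore gives
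$$\|f_S-\mathbb Ef\|_2^2\le\mathbb E|P_S\nabla f|^2=\alpha^2d/p.$$
Conditional expectation is a contraction in $L^1$, so
$$2\|f-h\|_1\ge\|f-f_S\|_1\ge\frac\alpha{8\tau}-\frac\alpha{16\tau}=\frac B{32\log(2p)}>2\varepsilon.$$
Finally, $p/(16\tau)^2\ge e^{cB/\varepsilon}$ when $B/\varepsilon$ is large.

**Part 2.** A PAM of depth $D$ depends on fewer than $2^{D+1}$ linear forms. So Part 1 gives $D\ge cB/\varepsilon$, which settles the case $s\le(B/\varepsilon)^2$.

Suppose that $s>(B/\varepsilon)^2$. Put
$$\varepsilon_0=2^{-13},\qquad k=\Big\lfloor\frac{\varepsilon_0B}{2\varepsilon}\Big\rfloor,\qquad p=\lfloor s\rfloor\ge k^2,\qquad Q=\binom pk.$$
By assumption, $k$ exceeds any fixed constant we need. For signs $\sigma=(\sigma_S)$ indexed by the $k$-subsets of $\{1,\dots,p\}$, define
$$\chi_S=\prod_{i\in S}x_i,\qquad \Psi_\sigma=Q^{-1/2}\sum_S\sigma_S\chi_S,\qquad g_\sigma=P_{1-1/k}(\operatorname{sign}\Psi_\sigma).$$
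By (5), $|\nabla g_\sigma|\le\sqrt k$ and $\|\nabla^2g_\sigma\|_F\le\sqrt2\,k$. The Hessian has rank at most $p\le s$. Hence $(\varepsilon/\varepsilon_0)g_\sigma\in\mathcal F_p(B,s,R)$.

We show that $g_\sigma$ correlates with $\Psi_\sigma$ on average. Let $W=Q^{-1}\sum_S\chi_S^2$, so that $\mathbb EW=1$. For independent uniform $k$-subsets $S,S'$,
$$\mathbb EW^2=\mathbb E\,3^{|S\cap S'|}\le\sum_j2^j\binom kj\Big(\frac kp\Big)^j\le e^2.$$
Hölder's inequality gives $\mathbb E\sqrt W\ge(\mathbb EW^2)^{-1/2}\ge1/e$. Since $\Psi_\sigma$ has pure degree $k$, Khintchine's inequality gives, for uniformly random $\sigma$,
$$\mathbb E_\sigma\langle g_\sigma,\Psi_\sigma\rangle=\Big(1-\frac1k\Big)^k\,\mathbb E_\sigma\|\Psi_\sigma\|_1\ge\frac1{4\sqrt2\,e}\ge\frac1{16}.\tag{10}$$

Let $\mathcal H$ be the class of PAMs of depth at most $D$ on $\mathbb R^p$, with outputs clipped to $[-1,1]$. Its members are described by $O(2^Dp)$ real parameters and evaluated with $O(2^Dp)$ arithmetic operations and comparisons. By [17], the pseudo-dimension of such a class is at most a constant times the product of these two numbers. By [18], a $[-1,1]$-valued class of pseudo-dimension $d\ge1$ has a $\frac1{64}$-net of size $e^{Cd}$ in $L^2$ of any probability measure. So $\mathcal H$ has such a net $\mathcal H_0\subset\mathcal H$ with $\log|\mathcal H_0|\le C4^Dp^2$.

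Suppose that every $(\varepsilon/\varepsilon_0)g_\sigma$ is within $\varepsilon$ in $L^1$ of a PAM of depth at most $D$. After rescaling and clipping, every $g_\sigma$ is within $\varepsilon_0$ of $\mathcal H$ in $L^1$, and hence within $\sqrt{2\varepsilon_0}=\frac1{64}$ in $L^2$. Since $\|\Psi_\sigma\|_2=1$, (10) gives
$$\mathbb E_\sigma\max_{h\in\mathcal H_0}\langle h,\Psi_\sigma\rangle\ge\frac1{32}.$$
For fixed $h$, Bessel's inequality shows that $\langle h,\Psi_\sigma\rangle$ is a Rademacher sum of variance at most $1/Q$. The left side is therefore at most $\sqrt{2\log|\mathcal H_0|/Q}$. It follows that
$$4^Dp^2\ge cQ\ge c\,(p/k)^k\ge c\,p^{k/2}.$$
Thus $D\ge ck\log p\ge c(B/\varepsilon)\log(2+s)$, which proves Part 2. $\square$

## F Proof of Theorem 6

We may assume that $\Delta$ has nonempty interior. We use two known bounds. By Nazarov's theorem (see [11]), every intersection of $N$ half-spaces has Gaussian surface area at most $\Gamma=C\sqrt{\log N}$. By Ledoux's inequality [19], a set of Gaussian surface area at most $\Gamma$ satisfies
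$$\|\mathbb 1_\Delta-P_\rho\mathbb 1_\Delta\|_1\le C\Gamma\sqrt{1-\rho}.$$

Take $k=\lceil C'\Gamma^2/\varepsilon^2\rceil$ with $C'$ a large absolute constant. Put $\rho=1-1/k$ and $f=P_\rho\mathbb 1_\Delta$. Since $|\mathbb 1_\Delta-f|\le1$, we get $\|\mathbb 1_\Delta-f\|_2\le\sqrt\varepsilon/8$. For $n>k$ we have $\rho^n\le1-\rho^n$, so
$$\|f-\Pi_{\le k}f\|_2\le\|\mathbb 1_\Delta-f\|_2\le\sqrt\varepsilon/8.$$

Let $\mathcal V$ be the set of outer unit normals $v_i$ of the facets of $\Delta$. We have $f(\mathbf x)=\gamma(\Delta_{\mathbf x})$, where $\Delta_{\mathbf x}=(\Delta-\rho\mathbf x)/\sqrt{1-\rho^2}$ is again an intersection of $N$ half-spaces. Let $\sigma_i(\mathbf x)$ be the Gaussian area of its $i$-th facet. The divergence theorem gives
$$\nabla f(\mathbf x)=-\frac\rho{\sqrt{1-\rho^2}}\sum_i\sigma_i(\mathbf x)\,v_i.$$
Nazarov's bound for $\Delta_{\mathbf x}$ shows that these coefficients have total weight at most $\Gamma\sqrt k$, for every $\mathbf x$.

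Apply Theorem 3 with $M=8\Gamma\sqrt{k/\varepsilon}$. Then $\eta\le\sqrt{2\varepsilon}/8$, and the total $L^2$ error is at most $(2+3\sqrt2)\sqrt\varepsilon/8<\sqrt\varepsilon$. Since $M\le Ck$, we have $\log(2kK)\le C\log k\cdot\log\log N$. Multiplying by $Ck$ gives $D_1$. $\square$
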